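# Viscosity regularization with nonconvergent step sizes: exact conditions and an ergodic theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study viscosity iterations with varying nonexpansive mappings in real uniformly smooth Banach spaces. Let a compact family of uniformly averaged mappings be used in a prescribed order, and let $F$ be a nonempty closed set of common fixed points. We prove that the iteration converges strongly to a point of $F$, for all anchors and all weights $\alpha_n\to0$ with $\sum\alpha_n=\infty$, if and only if the stationary orbits of the limiting systems lie in $F$. This determines the admissible step sizes in the relaxed method of Li and Zhao for a fixed point of a nonexpansive mapping that is also a zero of an $m$-accretive operator. If the space is also strictly convex, the exact condition is that steps above some positive constant recur with bounded gaps. Over all uniformly smooth spaces, under their fixed point identity for all step sizes, it is that almost constant runs of every length, with values in a compact subset of $(0,\infty)$, recur with bounded gaps. We also treat stationary random sequences of nonexpansive self-mappings of a bounded closed convex set, with no common fixed point assumed. For weights such as $1/(n+2)$, the iterates are almost surely asymptotic to a stationary orbit that solves a variational inequality.

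**Keywords:** Accretive operator, viscosity iteration, step size, uniform smoothness, stationary orbit.

**2020 MSC:** 47H06, 47H09, 47H25, 47J25.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and $J$ is its normalized duality mapping. Thus $Jx$ consists of the functionals $x^*$ with $\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2$. The space is *strictly convex* if its unit sphere contains no segment. It is *uniformly smooth* if $E^*$ is uniformly convex, and then $J$ is single-valued and uniformly continuous on bounded sets. A uniformly smooth space need not be strictly convex.

Let $E$ be uniformly smooth and let $C\subset E$ be nonempty, closed and convex. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz. The letter $g$ always denotes a *contraction* of $C$, with Lipschitz constant $c_g<1$. For $F\subset C$ and $u\in C$, we write $Q_Fu$ for a point $z\in F$ such that
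$$\langle u-z,J(p-z)\rangle\le0,\quad\forall p\in F.\tag{1.1}$$
Adding two such inequalities gives $\|Q_Fu-Q_Fu'\|\le\|u-u'\|$, so the point is unique when it exists. If it exists for all $u$, then $Q_F$ is the sunny nonexpansive retraction onto $F$. In that case the fixed point of $Q_Fg$ is the unique solution $z\in F$ of
$$\langle g(z)-z,J(p-z)\rangle\le0,\quad\forall p\in F.\tag{1.2}$$

An operator $A\subset E\times E$ is *$m$-accretive* if, for every $r>0$, the resolvent $R_r=(I+rA)^{-1}$ is single-valued, nonexpansive and defined on all of $E$.

Halpern [12] introduced the anchored iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Its convergence for weights such as $\alpha_n=1/(n+2)$ is due to Wittmann [23] in Hilbert spaces and to Shioji and Takahashi [19] in uniformly smooth spaces. Moudafi [16] replaced the anchor by a contraction. Suzuki [21] showed that, for a single averaged mapping, it is enough to assume
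$$\alpha_n\in(0,1),\qquad\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n}\alpha_n=\infty.\tag{1.3}$$

Now let $A$ be $m$-accretive with $C=\overline{D(A)}$ convex, let $S:C\to C$ be nonexpansive, and suppose that $F=\operatorname{Fix}(S)\cap A^{-1}(0)$ is nonempty. Chang, Lee and Chan [7] approximated a point of $F$ with a fixed step size. Li and Zhao [14] allowed variable steps $r_n>0$ in the scheme
$$\begin{cases}x_0\in C,\\ y_n=\delta_nx_n+\lambda_nSR_{r_n}x_n+\eta_ne_n,\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_ny_n,\quad n\ge0.\end{cases}\tag{1.4}$$
Here $\{e_n\}$ is a bounded sequence in $C$, and the coefficients lie in $(0,1)$. Their restrictions are:

- (a) $\alpha_n+\beta_n+\gamma_n=\delta_n+\lambda_n+\eta_n=1$;
- (b) $\{\alpha_n\}$ satisfies (1.3);
- (c) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (d) $\sum\eta_n<\infty$ and $\limsup\delta_n<1$;
- (e) $\delta_{n+1}-\delta_n\to0$ and $\lambda_{n+1}-\lambda_n\to0$;
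- (f) $r_n\to r\in(0,\infty)$.

They proved strong convergence to the solution of (1.2) under the identity
$$\operatorname{Fix}(SR_r)=F,\tag{H$_r$}$$
and they singled out (f) as a strong restriction.

In uniformly convex spaces with a uniformly Gâteaux differentiable norm, Aoyama and Toyoda [1, 2] handled arbitrary steps bounded away from zero by means of strong nonexpansiveness. That tool is not available in a general uniformly smooth space. The published results for such spaces that we know require slowly varying steps, as in [6, 14], or a periodic order of the mappings, following Bauschke [4].

In this paper we give a necessary and sufficient condition for convergence, valid for any order of a compact family of uniformly averaged mappings (Theorem 2.1). It leads to two replacements for (f). In the second, $K$ is a compact subset of $(0,\infty)$.

- (f′) There are $\delta>0$ and $N$ such that any $N$ consecutive steps include one with $r_n\ge\delta$.
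- (f$_K$) For every $\varepsilon>0$ and $L\in\mathbb N$ there is $N$ such that any $N$ consecutive steps include $L$ consecutive steps, all at distance less than $\varepsilon$ from one point of $K$.

Assume (a)–(d). Then (f′) is the exact condition on the steps in strictly convex, uniformly smooth spaces. Over all uniformly smooth spaces, with (H$_r$) for all $r>0$, the exact condition is that (f$_K$) hold for some $K$ (Theorems 2.3 and 2.4). Here "exact" refers to convergence for all operators and all admissible coefficients. Theorem 2.5 describes the iterates when the mappings are stationary and random and need not have a common fixed point. It assumes a bounded stationary orbit, which exists if $C$ is bounded, and regular weights of order at most $1/n$.

The method is to lift the iteration to a Bochner space over an invariant measure and to apply Reich's theorem [17] there. Limiting systems go back to Sell [18], and the passage from invariant measures to uniform estimates is in the spirit of Sturman and Stark [20]. We also use a comparison with the implicit curve as in [19], a selection of indices related to Maingé's [15], and Suzuki's reduction to a fixed anchor [22].

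Let $(\Omega,\mu)$ be a probability space with an invertible measure-preserving transformation $\sigma$. A *random family* consists of nonexpansive mappings $U_\omega:C\to C$ such that $\omega\mapsto U_\omega x$ is strongly measurable for every $x$. Let $\mathcal C$ be the set of $C$-valued elements of $L^2(\mu;E)$. A *stationary orbit* is a function $v\in\mathcal C$ with
$$v(\sigma\omega)=U_\omega v(\omega)\quad\text{a.e.}$$

Deterministic sequences enter this setting as follows. Let $\{\theta_n\}$ be a sequence in a compact metric space $\Theta$. Put $\theta_n=\theta_0$ for $n<0$, and regard $\theta$ as a point of $\Omega=\Theta^{\mathbb Z}$, with the shift $(\sigma\omega)_n=\omega_{n+1}$. The *limit sequences* are the cluster points of $\sigma^n\theta$ as $n\to\infty$. They form a compact invariant set. The *limit measures* are the weak* limits of
$$\mu_{I_k}=\frac1{|I_k|}\sum_{n\in I_k}\delta_{\sigma^n\theta},$$
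where the $I_k$ are integer intervals with $|I_k|\to\infty$ and $\min I_k\to\infty$. Limit measures exist, are invariant, and are carried by the limit sequences.

The orbit closure of any limit sequence $\rho$ carries a limit measure. To see this, take a weak* cluster point of $k^{-1}\sum_{0\le j<k}\delta_{\sigma^j\rho}$. Then choose $n_k\ge k$ so that $\sigma^{n_k+j}\theta$ is within $1/k$ of $\sigma^j\rho$ for $0\le j<k$.

In the following lemmas $E$ is uniformly smooth. The first is the subgradient inequality for $\|\cdot\|^2$.

**Lemma 1.1.** *For all $x,y\in E$,*
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.$$

**Lemma 1.2** (see [24]). *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_ns_n+d_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum|d_n|<\infty$. Then $\limsup a_n\le\limsup s_n$.*

This form follows from the usual one for nonnegative sequences, applied to $(a_n-s)^+$ with $s>\limsup s_n$.

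**Lemma 1.3** ([3]). *If $A$ is $m$-accretive and $r,s>0$, then $\|R_sx-R_rx\|\le|1-s/r|\,\|x-R_rx\|$ for all $x\in E$. Moreover, $R_rx\to x$ as $r\to0$ for $x\in\overline{D(A)}$.*

**Lemma 1.4** ([17]). *Let $T:C\to C$ be nonexpansive and have a fixed point, as is the case if $C$ is bounded. For $u\in C$, the solution of $y_t=tu+(1-t)Ty_t$ converges strongly to $Q_{\operatorname{Fix}(T)}u$ as $t\to0$. If $A$ is $m$-accretive and has a zero, then $R_rx$ converges strongly to a zero $R_\infty x$ as $r\to\infty$.*

**Lemma 1.5** ([8]). *Let $T$ be a nonexpansive self-mapping of a convex set of diameter $D$, and let $v_{j+1}=(1-b_j)v_j+b_jTv_j$ with $b_j\in(0,1)$. Then*
$$\|v_L-Tv_L\|\le D\Big(\pi\sum_{0\le j<L}b_j(1-b_j)\Big)^{-1/2}.$$

**Lemma 1.6.** *Let a random family have an essentially bounded stationary orbit $v_*$, as is the case if $C$ is bounded. For $u\in\mathcal C$ and $t\in(0,1)$ there is a unique $w_t\in\mathcal C$ with*
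$$w_t(\sigma\omega)=tu(\sigma\omega)+(1-t)U_\omega w_t(\omega)\quad\text{a.e.}\tag{1.5}$$
*As $t\to0$, $w_t$ converges in $L^2$ to the unique stationary orbit $w=\mathcal Qu$ such that*
$$\int\langle u-w,J(v-w)\rangle\,d\mu\le0\quad\text{for all stationary orbits }v.\tag{1.6}$$
*The mapping $\mathcal Q$ is nonexpansive on $\mathcal C$. An almost everywhere bound $\|u-v_*\|\le d$ is inherited by $w_t$ and $w$.*

*Proof.* The space $L^2(\mu;E^*)$ is uniformly convex by Day's theorem [10]. Hence $L^2(\mu;E)$ is uniformly smooth, and its duality mapping acts pointwise. The formula $(\mathcal Uv)(\sigma\omega)=U_\omega v(\omega)$ defines a nonexpansive self-mapping of $\mathcal C$ whose fixed points are the stationary orbits. Apply Lemma 1.4 to $\mathcal U$. For the last assertion, note that $\{v\in\mathcal C:\|v-v_*\|\le d\text{ a.e.}\}$ is closed, convex and invariant under $\mathcal U$. □

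**Lemma 1.7.** *For $M,\varepsilon>0$ there is $\kappa>0$ with the following property. Let $U:C\to C$ be nonexpansive, $u,x,y,z\in C$, $\alpha\in[0,1]$ and $t\in(0,1)$. Put*
$$x'=\alpha u+(1-\alpha)Ux,\qquad y'=tu+(1-t)Uy.$$
*If $\{u,z,Ux,Uy\}$ has diameter at most $M$, then*
$$\langle u-z,J(x'-z)\rangle\le\frac{1-t}{2t}\big(\|x-y\|^2-\|x'-y'\|^2\big)+\frac{\alpha M^2}{t}+\varepsilon+\kappa\|y'-z\|.$$

*Proof.* We have $Ux-Uy=(x'-y')+\frac t{1-t}(u-y')-\alpha(u-Ux)$. Lemma 1.1 gives
$$\|x-y\|^2\ge\|x'-y'\|^2+\frac{2t}{1-t}\langle u-y',J(x'-y')\rangle-2\alpha M^2.$$
Since $J$ is uniformly continuous on the ball of radius $M$, there is $\kappa$, depending only on $E$, $M$ and $\varepsilon$, such that
$$|\langle u-z,J(x'-z)\rangle-\langle u-y',J(x'-y')\rangle|\le\varepsilon+\kappa\|y'-z\|.$$
Combining the two estimates proves the lemma. □

**Lemma 1.8.** *Let $U_k=aI+(1-a)V_k$, where $a\in(0,1)$ and the $V_k$ are nonexpansive and fix $p$. If $\|x_k-p\|$ and $\|U_kx_k-p\|$ have the same finite limit $\ell$, then $J(U_kx_k-p)-J(x_k-p)\to0$.*

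*Proof.* We may assume that $p=0$ and $\ell>0$. Put $f_k=J(U_kx_k)/\|U_kx_k\|$ and $f_k'=Jx_k/\|x_k\|$. From
$$\|U_kx_k\|\le a\langle x_k,f_k\rangle+(1-a)\|x_k\|$$
we obtain $\langle x_k,f_k\rangle\to\ell$. Hence $\|f_k+f_k'\|\to2$, and uniform convexity of $E^*$ gives $f_k-f_k'\to0$. □

## 2. Main results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space $E$. Let $\Theta$ be a compact metric space and $a\in(0,1)$. For $\vartheta\in\Theta$ let $U_\vartheta=aI+(1-a)V_\vartheta$, where $V_\vartheta:C\to C$ is nonexpansive and $\vartheta\mapsto V_\vartheta x$ is continuous for every $x$. Let $F$ be a nonempty closed set of common fixed points, and let $\{\theta_n\}\subset\Theta$. The following are equivalent.*

*(i) For every $u\in C$ and every $\{\alpha_n\}$ satisfying (1.3), the sequence*
$$\hat x_0=u,\qquad\hat x_{n+1}=\alpha_nu+(1-\alpha_n)U_{\theta_n}\hat x_n\tag{2.1}$$
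*satisfies $\operatorname{dist}(\hat x_n,F)\to0$.*

*(ii) For every limit measure of $\{\theta_n\}$, every stationary orbit of the family $U_\omega=U_{\omega_0}$ takes its values in $F$ almost everywhere.*

*(iii) For every contraction $g$ of $C$, problem (1.2) has a unique solution $z\in F$. For every $\{\alpha_n\}$ satisfying (1.3), every sequence in $C$ with*
$$\sum_n\|x_{n+1}-\alpha_ng(x_n)-(1-\alpha_n)U_{\theta_n}x_n\|<\infty\tag{2.2}$$
*converges strongly to $z$.*

*Proof.* Points of $F$ are constant stationary orbits, so Lemma 1.6 applies to every limit measure $\mu$. We use it with a constant $u\in C$. The contraction principle, applied to continuous mappings $\Omega\to C$, shows that (1.5) has a continuous solution $w_t$ which does not depend on $\mu$. Thus $y_n=w_t(\sigma^n\theta)$ satisfies
$$y_{n+1}=tu+(1-t)U_{\theta_n}y_n.\tag{2.3}$$
For each $p\in F$, the values of $w_t$ and the points $\hat x_n$ lie in the ball with centre $p$ and radius $\|u-p\|$.

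We first record three facts about $w=\mathcal Qu$ and an arbitrary stationary orbit $v$.

First, for $p\in F$ we have $\|v\circ\sigma-p\|\le\|v-p\|$, and both sides have the same integral. So they are equal almost everywhere, and Lemma 1.8 gives
$$J(v\circ\sigma-p)=J(v-p)\quad\text{a.e.}\tag{2.4}$$

Second, if the function $\langle u-w,J(v-w)\rangle$ is $\sigma$-invariant, then it is nonpositive almost everywhere. Indeed, the set on which it is positive is invariant. The function equal to $v$ on that set and to $w$ elsewhere is a stationary orbit, so (1.6) shows that the set is null.

Third, if $w$ takes its values in $F$, then $Q_Fu$ exists and $w=Q_Fu$ almost everywhere. In this case $w\circ\sigma=w$, so the second fact gives $\langle u-w,J(p-w)\rangle\le0$ almost everywhere for each $p\in F$. Let $p$ run through a countable dense subset of the essential range of $w$. By continuity, outside a null set we may take $p$ to be any other value of $w$. Adding two such inequalities shows that $w$ is constant, and this constant satisfies (1.1).

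**(ii) ⇒ (iii).** By the third fact, $Q_F$ is defined on $C$, and $\mathcal Qu=Q_Fu$ for all $u$ and all limit measures. Let $z$ solve (1.2) and put $u=g(z)$, so that $z=Q_Fu$. For the sequence (2.1) set
$$a_n=\|\hat x_n-z\|^2,\qquad h_n=\langle u-z,J(\hat x_n-z)\rangle.$$
Lemma 1.1 gives
$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_nh_{n+1}.\tag{2.5}$$

We claim that, whenever $|I_k|\to\infty$ and $\min I_k\to\infty$,
$$\limsup_{k\to\infty}\frac1{|I_k|}\sum_{n\in I_k}h_n\le0.\tag{2.6}$$
Pass to a subsequence which realizes the upper limit and along which $\mu_{I_k}\to\mu$. Apply Lemma 1.7 to (2.1) and (2.3), and average over $I_k$. The squared distances telescope and $\alpha_n\to0$. Hence the left side of (2.6) is at most
$$\varepsilon+\kappa\int\|w_t-z\|\,d\mu,$$
where $\kappa$ does not depend on $t$. Letting $t\to0$ and then $\varepsilon\to0$ proves the claim.

Suppose that $\ell=\limsup a_n>0$. There are indices $n_k\to\infty$ with
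$$a_{n_k}\ge\ell-\frac1k,\qquad a_{n_k}\ge a_{n_k-1}-\frac{\alpha_{n_k-1}}k.\tag{2.7}$$
Otherwise, for some $k$ and all large $n$, we would have $a_{n+1}\le\max\{\ell-1/k,\;a_n-\alpha_n/k\}$. Since $\sum\alpha_n=\infty$, this would force $\limsup a_n\le\ell-1/k$.

By (2.5), $a_{n+1}\le a_n+o(1)$. Consequently $a_{n_k-j}\to\ell$ for every fixed $j\ge0$. From (2.5) and (2.7) we also obtain
$$2h_{n_k}\ge a_{n_k-1}-1/k\to\ell.$$
Since $\hat x_{n+1}-U_{\theta_n}\hat x_n\to0$, Lemma 1.8 and the uniform continuity of $J$ give $h_{n_k-j}-h_{n_k-j-1}\to0$ for every fixed $j$. Hence there are arbitrarily long and arbitrarily late intervals on which $h_n\ge\ell/4$. This contradicts (2.6), and so $\hat x_n\to z$.

Finally, let $\{x_n\}$ satisfy (2.2), and let $d_n$ be the terms of that series. Then
$$\|x_{n+1}-\hat x_{n+1}\|\le\big(1-(1-c_g)\alpha_n\big)\|x_n-\hat x_n\|+c_g\alpha_n\|\hat x_n-z\|+d_n.\tag{2.8}$$
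Lemma 1.2 yields $x_n\to z$.

**(iii) ⇒ (i).** Take $g$ constant.

**(i) ⇒ (ii).** Fix a limit measure $\mu$ and $u\in C$. Put $t_j=1/(j+1)$ and $\varphi_j=\operatorname{dist}(w_{t_j},F)$ for $j\ge1$. Choose successive disjoint intervals $I_j$ such that
$$t_j|I_j|\ge j,\qquad\int\varphi_j\,d\mu\le\int\varphi_j\,d\mu_{I_j}+\frac1j.$$
Let $\alpha_n=t_j$ on $I_j$, and let $\alpha_n=1/(n+2)$ elsewhere. Then (1.3) holds.

On $I_j$, the recursions (2.1) and (2.3) with $t=t_j$ coincide. Therefore
$$\|\hat x_n-w_{t_j}(\sigma^n\theta)\|\le M(1-t_j)^{n-\min I_j},\quad n\in I_j,$$
with $M$ independent of $j$. The average of this bound over $I_j$ is at most $M/j$. It follows from (i) that $\int\varphi_j\,d\mu\to0$, so $\mathcal Qu$ takes its values in $F$. By the third fact, $\mathcal Qu=Q_Fu$.

Now let $v$ be a stationary orbit. By (2.4) and the second fact, for each $u\in C$,
$$\langle u-Q_Fu,J(v-Q_Fu)\rangle\le0\quad\text{a.e.}$$
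Let $u$ run through a countable dense subset of the essential range of $v$. By continuity we may then take $u=v(\omega)$ for almost every $\omega$. This gives $v(\omega)=Q_Fv(\omega)\in F$. □

**Corollary 2.2.** *In Theorem 2.1, suppose that $E$ is also strictly convex. Then (i)–(iii) hold if and only if*
$$\bigcap_{n\in\mathbb Z}\operatorname{Fix}(U_{\omega_n})=F\quad\text{for every limit sequence }\omega.$$
*In particular, they hold for finitely many averaged mappings with common fixed point set $F\neq\emptyset$, used in any order in which each recurs with bounded gaps.*

*Proof.* By strict convexity, $\|U_\vartheta x-p\|=\|x-p\|$ with $p\in F$ implies $U_\vartheta x=x$. So (2.4) shows that a stationary orbit is constant along almost every trajectory, and $v(\omega)$ belongs to the displayed intersection.

Conversely, suppose that $q\notin F$ belongs to the intersection for some limit sequence. Then the constant $q$ is a stationary orbit for a limit measure carried by the orbit closure of that sequence, and (ii) fails. □

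We now return to the scheme (1.4).

**Theorem 2.3.** *Let $A$ be an $m$-accretive operator on a real uniformly smooth Banach space $E$, with $C=\overline{D(A)}$ convex. Let $S:C\to C$ be nonexpansive, and assume that $F=\operatorname{Fix}(S)\cap A^{-1}(0)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.4) under (a)–(d). Suppose that one of the following holds.*

*(A) $E$ is strictly convex, and $\{r_n\}$ satisfies (f′).*

*(B) $E$ is finite-dimensional, $\{r_n\}$ is bounded and satisfies (f′), and (H$_r$) holds for all $r>0$.*

*(C) For some compact $K\subset(0,\infty)$, $\{r_n\}$ satisfies (f$_K$) and (H$_r$) holds for all $r\in K$.*

*Then $\{x_n\}$ converges strongly to the unique solution of (1.2).*

*Proof.* For $p\in F$ we have
$$\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\frac{\|g(p)-p\|}{1-c_g}\Big\}+\eta_n\|e_n-p\|,$$
so $\{x_n\}$ is bounded. Put $b_n=\gamma_n\lambda_n/(1-\alpha_n)$. By (a)–(d), all $b_n$ lie in $[a,1-a]$ for some $a>0$. Moreover,
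$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big((1-b_n)x_n+b_nSR_{r_n}x_n\big)+\gamma_n\eta_n(e_n-x_n),\tag{2.9}$$
and the last term is summable.

Let $R_0=I$ on $C$, and set
$$\Theta=[a,1-a]\times[0,\infty],\qquad U_{(b,r)}=(1-b)I+bSR_r,\qquad\theta_n=(b_n,r_n).$$
By Lemmas 1.3 and 1.4, this family satisfies the assumptions of Theorem 2.1. It remains to verify (ii).

*Case (A).* Let $r\in(0,\infty]$, $x=SR_rx$ and $p\in F$. Then $\|R_rx-p\|=\|x-p\|$. Accretivity, with a passage to the limit if $r=\infty$, gives
$$\|R_rx-p\|^2\le\langle x-p,J(R_rx-p)\rangle.$$
Strict convexity now yields $R_rx=x$, so $x\in F$. By (f′), every limit sequence contains a nonzero step. Corollary 2.2 therefore applies.

In the other two cases $Q_F$ exists on $C$, by (H$_r$) and Lemma 1.4. Let $v$ be a stationary orbit for a limit measure. Write $\omega_n=(b_n',\rho_n)$, $v_n=v(\sigma^n\omega)$ and $T_n=SR_{\rho_n}$. Apply (2.4) to a countable dense subset of the essential range of $Q_Fv$. For almost every $\omega$, with $z=Q_Fv_0$, we obtain
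$$v_{n+1}=(1-b_n')v_n+b_n'T_nv_n,\qquad J(v_n-z)=J(v_0-z),\quad n\ge0.\tag{2.10}$$
Fix such a limit sequence $\omega$. We must show that $d=\|v_0-z\|$ is zero, so suppose that $d>0$.

*Case (B).* Translate so that $z=0$. Put $f=Jv_0/d$, and consider the closed convex cone
$$\Gamma=\{x\in E:\langle x,f\rangle=\|x\|\}.$$
By (2.10), $\langle v_n,f\rangle=\langle T_nv_n,f\rangle=d$. Both vectors have norm at most $d$, so both lie in $\Gamma$.

Let $\Gamma_n$ be the smallest face of $\Gamma$ containing $v_n$. Then $v_n$ is in the relative interior of $\Gamma_n$. The recursion shows that $v_n,T_nv_n\in\Gamma_{n+1}$. Thus the faces increase, and they stabilize because $E$ is finite-dimensional. By (f′) we can choose $n$ with $\Gamma_n=\Gamma_{n+1}$ and $\rho_n\in(0,\infty)$.

For small $\varepsilon>0$, the set $D=\{x\in C\cap\Gamma_n:\|x\|=\varepsilon\}$ is nonempty, compact and convex, and $v_n-D\subset\Gamma_n$. For $x\in D$,
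$$d=\langle T_nx,f\rangle+\langle T_nv_n-T_nx,f\rangle\le\|T_nx\|+\|T_nv_n-T_nx\|\le\varepsilon+(d-\varepsilon).$$
Equality holds throughout, as in the argument of Crandall and Tartar [9]. Hence $\|T_nx\|=\varepsilon$, and both $T_nx$ and $T_nv_n-T_nx$ belong to $\Gamma$. Their sum lies in the face $\Gamma_n$, so $T_nx\in D$.

By Brouwer's theorem $T_n$ has a fixed point $q\in D$, and $q\in F$ by (H$_{\rho_n}$). Smoothness gives $Jq=\varepsilon f$. Then $\langle v_0-z,J(q-z)\rangle=\varepsilon d>0$, which contradicts $z=Q_Fv_0$.

*Case (C).* By (f$_K$) and compactness, there are $r\in K$ and indices $n_k\ge0$ with
$$\max_{0\le j\le k}|\rho_{n_k+j}-r|\to0.\tag{2.11}$$
Put $T=SR_r$ and fix $L$. Compare $v_{n_k},\dots,v_{n_k+L}$ with the iterates that have the same starting point and coefficients but use $T$ at every step. By Lemma 1.3 and (2.11), the differences tend to zero as $k\to\infty$. Lemma 1.5, applied in $\{x\in C:\|x-z\|\le d\}$, gives
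$$\limsup_{k\to\infty}\|v_{n_k+L}-Tv_{n_k+L}\|\le\frac{2d}{\sqrt{\pi La(1-a)}}.$$
Since $L$ is arbitrary, there are indices $m_k$ with $v_{m_k}-Tv_{m_k}\to0$.

Let $y_t=tv_0+(1-t)Ty_t$. By (H$_r$) and Lemma 1.4, $y_t\to z$. Apply Lemma 1.7 with $U=T$, $u=v_0$, $\alpha=0$, $x=v_{m_k}$ and $y=y'=y_t$. Letting $k\to\infty$ and using (2.10), we find
$$d^2=\lim_{k\to\infty}\langle v_0-z,J(Tv_{m_k}-z)\rangle\le\varepsilon+\kappa\|y_t-z\|.$$
Letting $t\to0$ and then $\varepsilon\to0$ gives $d=0$, a contradiction. □

The next theorem shows that (f′) and (f$_K$) cannot be weakened.

**Theorem 2.4.** *Let $\{r_n\}\subset(0,\infty)$.*

*(1) Suppose that (f′) fails. Let $E\ne\{0\}$ be any uniformly smooth space, and let $S=A=I$.*

*(2) Suppose that (f$_K$) fails for every compact $K\subset(0,\infty)$. Then there are a uniformly smooth space $E$ isomorphic to $\ell^2$, a densely defined linear $m$-accretive operator $A$, and a nonexpansive mapping $S:E\to E$ such that*
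$$\operatorname{Fix}(SR_r)=F=\{0\}\quad\text{for all }r>0.$$

*In both situations the data can be completed by a constant $g$ and coefficients satisfying (a)–(e) so that the sequence (1.4) does not converge to $0$, the only point of $F$.*

*Proof.* Take $\Theta=[0,\infty]$, $\theta_n=r_n$ and $U_r=\frac12(I+SR_r)$. It suffices to violate condition (ii) of Theorem 2.1. Indeed, (i) then fails for some $u$ and $\{\alpha_n\}$. Choose $g\equiv u$, $x_0=u$, $e_n=0$ and
$$\beta_n=\frac{1-\alpha_n}4,\quad\gamma_n=3\beta_n,\quad\lambda_n=\frac23,\quad\eta_n=4^{-n-1},\quad\delta_n=\frac13-\eta_n.$$
Then (a)–(e) hold and $b_n=\frac12$ in (2.9). By Lemma 1.2, $x_n-\hat x_n\to0$.

(1) The constant sequence $0$ is a limit sequence, and $U_0=I$. Every point of $E$ is therefore a stationary orbit for the corresponding Dirac measure, so (ii) fails.

(2) We divide the construction into four steps.

*Step 1: a limit sequence.* Fix $m\in\mathbb N$. Since (f$_K$) fails for $K=[1/m,m]$, there are $\varepsilon$, $L$ and arbitrarily long intervals containing no run of the required kind. Centering these intervals produces a limit sequence whose orbit closure contains no constant sequence with value in $[1/m,m]$.

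If each of these orbit closures contains a constant with value in $(0,\infty)$, then those values cluster at $0$ or $\infty$. One of the constants $0,\infty$ is then a limit sequence. In every case, there is a limit sequence whose orbit closure $Y$ contains no constant with value in $(0,\infty)$. The set $Y$ carries a limit measure.

For $\nu>0$ and $r\in[0,\infty]$ put
$$q_\nu(r)=\frac1{1+\nu r},\qquad\psi_\nu(r)=q_\nu(r)\big(1-q_\nu(r)\big).$$
Then $\psi_\nu\le\frac14$, with equality only at $r=1/\nu$. By compactness and invariance, there is $L$ such that no $\omega\in Y$ has $\omega_{-1}=\dots=\omega_{-L}=1/\nu$. Hence, for $\tau=\frac18$, the maximum over $Y$ of
$$\prod_{j=1}^L\Big(\frac12+\frac{\psi_\nu(\omega_{-j})}{4\tau}\Big)$$
is less than $1$. Choose $\tau=\tau_\nu\in(0,\frac18)$ for which it is still at most $1$. Then
$$h_\nu(\omega)=\sup_{n\ge0}\prod_{j=1}^n\Big(\frac12+\frac{\psi_\nu(\omega_{-j})}{4\tau_\nu}\Big)$$
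is bounded on $Y$ by some constant $H_\nu$, and
$$h_\nu\ge1,\qquad h_\nu(\sigma\omega)\ge\Big(\frac12+\frac{\psi_\nu(\omega_0)}{4\tau_\nu}\Big)h_\nu(\omega).\tag{2.12}$$
The open set $\{r:\psi_\nu(r)>2\tau_\nu\}$ contains $1/\nu$. Choose $\nu_1,\nu_2,\dots$ so that these sets cover $(0,\infty)$. From now on we write the index $i$ for $\nu_i$.

*Step 2: the space and the operators.* Let $\|\cdot\|_0$ be the norm on $\mathbb R^2$ whose unit ball consists of those $(s,\xi)$ for which $(s,2\xi-s)$ is within Euclidean distance $1$ of $\{0\}\times[-1,1]$. This norm is smooth. The function
$$\chi(s,\xi)=\|(s,\xi)\|_0^2-s^2$$
is nonnegative and convex in $\xi$. It vanishes exactly when $\xi$ lies between $0$ and $s$.

Let $E$ consist of all $x=(s,(\xi_{ik},\zeta_{ik})_{i,k\ge1})$ with
$$\|x\|^2=s^2+\sum_{i,k\ge1}2^{-i-k-1}\big(\chi(s,\xi_{ik})+\chi(s,\zeta_{ik})\big)<\infty.$$
The weights, each counted twice, sum to $1$. So $E$ is isometric to a closed subspace of a weighted $\ell^2$-sum of copies of $(\mathbb R^2,\|\cdot\|_0)$. It is therefore uniformly smooth [10] and isomorphic to $\ell^2$. For $s\ge0$,
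$$\|x\|=s\iff\text{all }\xi_{ik}\text{ and }\zeta_{ik}\text{ lie in }[0,s].\tag{2.13}$$

Define
$$Ax=\big(0,(\nu_i\xi_{ik},\;\nu_i(\zeta_{ik}-\xi_{ik}))\big)$$
on its natural domain. This domain contains the finitely supported vectors, so it is dense. Solving $x'+rAx'=x$ gives
$$R_rx=\big(s,(q_i(r)\xi_{ik},\;q_i(r)\zeta_{ik}+\psi_i(r)\xi_{ik})\big).\tag{2.14}$$
Convexity of $\chi(s,\cdot)$ and $\chi(s,0)=0$ give, for $q\in[0,1]$,
$$\chi(s,q\xi)+\chi\big(s,q\zeta+q(1-q)\xi\big)\le(2q-q^2)\chi(s,\xi)+q\chi(s,\zeta).$$
Thus $\|R_r\|\le1$ for all $r>0$, and $A$ is $m$-accretive. Formula (2.14) also holds for $r=0$ and $r=\infty$.

Let $B$ be the linear mapping that keeps $s$ and replaces the other coordinates by
$$\xi'_{i1}=\frac{\tau_i}{H_i}s,\qquad\xi'_{i,k+1}=\zeta_{ik},\qquad\zeta'_{ik}=0.$$
The weights decrease in $k$, and $\chi(s,\tau_is/H_i)=0$. Hence $\|B\|\le1$. Put $\mathbf e=(1,(0,0))$ and $\mathbf c=(1,(\tau_i^k,\tau_i^k))$. Both are unit vectors by (2.13). Define
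$$\phi(x)=\max\{0,1-\|\mathbf c-x\|\},\qquad Sx=\tfrac12Bx+\tfrac12\phi(x)\mathbf e.$$
Then $S$ is nonexpansive, and $0\in F$.

*Step 3: the fixed points.* Let $r\in(0,\infty)$ and $x=SR_rx$. Comparing coordinates, we find
$$s=\phi(R_rx)\ge0,\qquad\zeta_{ik}=0,\qquad\xi_{ik}=\frac{\tau_is}{2H_i}\Big(\frac{\psi_i(r)}2\Big)^{k-1}.$$
If $s>0$, then $\|\mathbf c-R_rx\|=1-s$, which is also the first coordinate of $\mathbf c-R_rx$. By (2.13), $q_i(r)\xi_{ik}\le\tau_i^k$ for all $i$ and $k$. This is impossible for an index $i$ with $\psi_i(r)>2\tau_i$. Hence $s=0$ and $x=0$. Thus $\operatorname{Fix}(SR_r)=F=\{0\}$.

*Step 4: a nonzero stationary orbit.* Define continuous nonnegative functions on $Y$ by
$$\xi_{i1}=\frac{\tau_i}{4H_i},\qquad\xi_{i,k+1}(\omega)=\sum_{j\ge1}2^{-j-1}\psi_i(\omega_{-j})\,\xi_{ik}(\sigma^{-j}\omega).$$
They satisfy
$$\xi_{i,k+1}(\sigma\omega)=\tfrac12\xi_{i,k+1}(\omega)+\tfrac14\psi_i(\omega_0)\xi_{ik}(\omega).\tag{2.15}$$
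We claim that $\xi_{ik}\le h_i\tau_i^k/H_i$. This is clear for $k=1$. If it holds for $k$, then (2.12) and (2.15) show that the bounded function $\Delta=\xi_{i,k+1}-h_i\tau_i^{k+1}/H_i$ satisfies $\Delta\circ\sigma\le\Delta/2$. Since $\sigma Y=Y$, it follows that $\Delta\le0$. This proves the claim, and in particular $\xi_{ik}\le\tau_i^k$.

Set $v(\omega)=(\frac12,(\xi_{ik}(\omega),0))$. This is a continuous mapping from $Y$ to $E$. The vector $\mathbf c-R_{\omega_0}v(\omega)$ has first coordinate $\frac12$, and its other coordinates lie in $[0,\frac18]$. By (2.13), $\phi(R_{\omega_0}v(\omega))=\frac12$. Now (2.14) and (2.15) give
$$v(\sigma\omega)=\tfrac12v(\omega)+\tfrac12SR_{\omega_0}v(\omega).$$
So $v$ is a stationary orbit which never vanishes, and (ii) fails. □

We finally drop both averagedness and the existence of a common fixed point.

**Theorem 2.5.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space. Let $\{U_\omega\}$ be a random family on $C$ with an essentially bounded stationary orbit, as is the case if $C$ is bounded. Let $g$ be a contraction of $C$, and let $\alpha_n\in(0,1)$ satisfy*
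$$\sum_n\alpha_n=\infty,\qquad\alpha_n=O(1/n),\qquad\alpha_{n+1}-\alpha_n=O(\alpha_n/n).\tag{2.16}$$
*Then there is a unique stationary orbit $w$ such that*
$$\int\langle g\circ w\circ\sigma^{-1}-w,J(v-w)\rangle\,d\mu\le0\quad\text{for all stationary orbits }v.\tag{2.17}$$
*For almost every $\omega$ and every $x_0\in C$, the sequence*
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)U_{\sigma^n\omega}x_n$$
*satisfies $\|x_n-w(\sigma^n\omega)\|\to0$.*

*Proof.* The mapping $\mathcal Gv=g\circ v\circ\sigma^{-1}$ is a contraction of $\mathcal C$, and (2.17) says that $w=\mathcal Q\mathcal Gw$. So $w$ exists and is unique.

Let $v_*$ be an essentially bounded stationary orbit, and put $d=\|\mathcal Gv_*-v_*\|_\infty/(1-c_g)$. The closed set $\{v\in\mathcal C:\|v-v_*\|\le d\text{ a.e.}\}$ is invariant under $\mathcal G$ and $\mathcal Q$. It therefore contains $w$, the function $u=\mathcal Gw$, and the solutions $w_t$ of (1.5). By Lemma 1.6, $w_t\to w$ in $L^2$.

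By Birkhoff's theorem, the ergodic averages of $\|w_t-w\|$ converge almost everywhere to a function $m_t\ge0$, and $\int m_t\,d\mu\to0$ as $t\to0$. Choose $t_j\to0$ with $m_{t_j}\to0$ almost everywhere. Fix $\omega$ outside the countably many exceptional sets, and let $t$ be one of the $t_j$. Put $z_n=w(\sigma^n\omega)$ and $y_n=w_t(\sigma^n\omega)$, and define
$$\hat x_0=z_0,\qquad\hat x_{n+1}=\alpha_ng(z_n)+(1-\alpha_n)U_{\sigma^n\omega}\hat x_n.$$
We have $g(z_n)=u(\sigma^{n+1}\omega)$, and by induction $\|\hat x_n-v_*(\sigma^n\omega)\|\le d$. Thus all the points involved lie in a bounded set independent of $t$.

Let $a_n=\|\hat x_n-z_n\|^2$. Lemma 1.1 gives
$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle g(z_n)-z_{n+1},J(\hat x_{n+1}-z_{n+1})\rangle.$$
Estimating the last term by Lemma 1.7, we obtain
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(s+G_{n+1}-G_n+o(1)\big),$$
where $s=2\varepsilon+2\kappa m_t(\omega)$ and
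$$G_n=-\frac{1-t}t\|\hat x_n-y_n\|^2+2\kappa\sum_{k=1}^n\big(\|y_k-z_k\|-m_t(\omega)\big)=o(n).$$
The numbers $\tilde a_n=a_n-\alpha_nG_n$ therefore satisfy
$$\tilde a_{n+1}\le(1-\alpha_n)\tilde a_n+\alpha_ns-\alpha_n^2G_n+(\alpha_n-\alpha_{n+1})G_{n+1}+o(\alpha_n).$$
By (2.16), $\alpha_nG_n\to0$ and the last three terms are $o(\alpha_n)$. Lemma 1.2 gives
$$\limsup_{n\to\infty}a_n\le2\varepsilon+2\kappa m_t(\omega).$$
Let $t\to0$ along $\{t_j\}$, and then let $\varepsilon\to0$. We conclude that $\hat x_n-z_n\to0$. Inequality (2.8) holds with $z_n$ in place of $z$ and $d_n=0$, so $x_n-z_n\to0$ as well. □

**Corollary 2.6.** *Let $A$ be $m$-accretive on a uniformly smooth space, with $C=\overline{D(A)}$ convex. Let $S:C\to C$ be nonexpansive, let $b\in(0,1)$, let $\{\alpha_n\}$ satisfy (2.16), and put*
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big((1-b)x_n+bSR_{r_n}x_n\big).$$

*(1) Suppose that $C$ is bounded and $\{r_n\}_{n\in\mathbb Z}$ is a stationary process in $(0,\infty)$. Then $x_n-z_n\to0$ almost surely, where $\{z_n\}$ is a stationary solution of $z_{n+1}=(1-b)z_n+bSR_{r_n}z_n$. The set $F$ may be empty.*

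*(2) Suppose that $F\ne\emptyset$, that the steps are independent and identically distributed, and that (H$_r$) holds for one $r>0$ in the support of their law. Then $x_n$ converges almost surely to the solution of (1.2).*

*(3) For $r_n=2+(-1)^n$ and $b=\frac12$, there are $E$, $A$, $S$ and a constant $g$ such that $F=\{0\}$, (H$_r$) holds for all $r>0$, and $\{x_n\}$ diverges.*

*Proof.* (1) This is Theorem 2.5 on the space of step sequences.

(2) Almost every step sequence satisfies (2.11) for the given $r$. The argument of Case (C) then shows that $w$ takes its values in $F$. Hence $w\circ\sigma=w$, and $w$ is constant by ergodicity. Testing (2.17) with constants gives (1.2).

(3) Use the example of Theorem 2.4(2), in which $Y$ is now a cycle of length two. Let $g\equiv u$, where $u$ is a value of the stationary orbit $v$. By (2.4), $Jv\equiv Ju$. If $w$ were zero, (2.17) would give $\|u\|^2\le0$, so $w\ne0$. The function $w$ is not constant, since $\operatorname{Fix}(SR_1)=\{0\}$. By Theorem 2.5, $\{x_n\}$ has two distinct cluster points. □

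**Remark 2.7.** Case (C) of Theorem 2.3 with $K=\{r\}$ contains the theorem of Li and Zhao [14], without their restriction (e). Condition (f$_K$) also allows arbitrary steps outside a suitable set of indices of arbitrarily small density. Corollary 2.2 shows that, for compact families of uniformly averaged mappings in uniformly smooth spaces, strict convexity can replace the uniform convexity behind [1, 2]. By Cases (A) and (B), a space that exhibits the divergence in Corollary 2.6(3) must be infinite-dimensional and not strictly convex.

For linear mappings and a constant $g$, Theorem 2.5 concerns averages of the type studied by Beck and Schwartz [5]. For unanchored random products, Gouëzel and Karlsson [11] describe growth at the linear scale, and Hermer, Luke and Sturm [13] study convergence in distribution. Theorem 2.5 gives a pathwise statement in norm for the anchored iteration.

The necessity statements above concern conditions that must work for every $\{\alpha_n\}$ satisfying (1.3). Corollary 2.6(2) shows that a prescribed sequence of weights can tolerate more irregular steps. We have not determined the exact joint condition on the pair $(\{\alpha_n\},\{r_n\})$.

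## References

[1] K. Aoyama, M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math., **220** (2017), 803–816.

[2] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.

[3] V. Barbu, *Nonlinear semigroups and differential equations in Banach spaces*, Noordhoff, Leiden, (1976).

[4] H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl., **202** (1996), 150–159.

[5] A. Beck, J. T. Schwartz, *A vector-valued random ergodic theorem*, Proc. Amer. Math. Soc., **8** (1957), 1049–1059.

[6] J.-P. Chancelier, *Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces*, arXiv:0712.1172.

[7] S.-S. Chang, H. W. J. Lee, C. K. Chan, *Strong convergence theorems by viscosity approximation methods for accretive mappings and nonexpansive mappings*, J. Appl. Math. Inform., **27** (2009), 59–68.

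[8] R. Cominetti, J. A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757–772.

[9] M. G. Crandall, L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc., **78** (1980), 385–390.

[10] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc., **47** (1941), 504–507.

[11] S. Gouëzel, A. Karlsson, *Subadditive and multiplicative ergodic theorems*, J. Eur. Math. Soc., **22** (2020), 1893–1915.

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[13] N. Hermer, D. R. Luke, A. Sturm, *Nonexpansive Markov operators and random function iterations for stochastic fixed point problems*, J. Convex Anal., **30** (2023), 1073–1114.

[14] D. Li, J. Zhao, *Viscosity regularization iterative methods and convergence analysis*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.11.09.

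[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[17] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[18] G. R. Sell, *Nonautonomous differential equations and topological dynamics. II. Limiting equations*, Trans. Amer. Math. Soc., **127** (1967), 263–283.

[19] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[20] R. Sturman, J. Stark, *Semi-uniform ergodic theorems and applications to forced systems*, Nonlinearity, **13** (2000), 113–143.

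[21] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[22] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[23] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. (Basel), **58** (1992), 486–491.

[24] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
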